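# The Price of Online Feedback in Active Direct Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning for direct preference optimization (DPO) selects comparisons by their Fisher information, which depends on the unknown optimal policy. We ask how many labels it is worth to know that policy when planning. We answer this for log-linear policies in every fixed dimension $d$, up to logarithmic factors. Suppose that an informed planner needs about $g/\varepsilon^2$ labels to reach maximum logit error $\varepsilon$. Then the best online algorithm needs, in the worst case,
$$\tilde\Theta\big(g\min\{g,\beta\}^{(d-3)_+/2}\big)+\Theta(g/\varepsilon^2)$$
labels, where $\beta$ is the scale of the logits. Thus not knowing the policy is nearly free up to dimension three and has a polynomial price from dimension four. When the reference policy is also log-linear, the first term becomes $g\min\{\sqrt g,\beta\}^{(d-4)_+/2}$. Our algorithm finds comparisons by projecting random points onto polyhedra. In contrast, greedy plug-in selection can need $e^{\Omega(\beta)}$ labels even when $d=1$ and $g=4$.

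## 1. Introduction

*Direct preference optimization (DPO)* fits a policy to human comparisons of pairs of responses (Rafailov et al., 2023). Comparisons are costly, so several works choose them by *optimal design* (Das et al., 2024; Mukherjee et al., 2024; Kveton et al., 2025). A comparison is informative only if its outcome is uncertain under the optimal policy. Therefore, the best design depends on the policy that is being learned.

Kveton et al. (2025) give one algorithm for each side of this difficulty. ADPO⁺ plans with a policy fitted to a fully labeled dataset. ADPO plans with the policy fitted to the labels that it has collected so far. ADPO⁺ does better in their experiments, but both algorithms have the same error bound. The analysis replaces each Fisher weight by a worst-case constant, which is exponentially small in $\beta$, and this erases the difference between them.

We study that difference. *If a planner who knows the optimal policy can select $g$ comparisons that determine all logits, how many does an online learner need?* The table gives the answer for constant accuracy and $\beta\ge g$. It omits logarithms and factors that depend only on $d$.

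| Reference policy | Informed planner | Best online algorithm |
|---|---|---|
| General | $g$ | $g^{\max\{1,\,(d-1)/2\}}$ |
| Log-linear | $g$ | $g^{\max\{1,\,d/4\}}$ |

Our contributions are:

1. We define the price of online feedback by comparing online learning with the design that is optimal at the true policy (Section 3).
2. We propose ProbeDPO, which also tests comparisons that the current policy regards as settled (Section 4). On every dataset, it attains the informed rate after a number of labels that is polynomial in $g$ and $\log\beta$. The general guarantees known to us depend on the smallest Fisher weight instead, and can be exponential in $\beta$ when $g$ is constant.
3. We prove matching lower bounds for all online algorithms and estimators (Section 5). To our knowledge, both exponents and both critical dimensions are new.
4. We show that ADPO can stall for exponentially many rounds on three comparisons (Section 6).

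Section 2 recalls DPO and optimal designs, and Section 7 concludes. The proofs are in Appendix A. Appendix B discusses related work and the origins of our tools.

## 2. Background

Let $\mu(z)=1/(1+e^{-z})$ and $\dot\mu=\mu(1-\mu)$. The function $\dot\mu$ is even and decreasing in $|z|$, and
$$\tfrac14e^{-|z|}\le\dot\mu(z)\le e^{-|z|},\qquad \dot\mu(z+t)\ge e^{-|t|}\dot\mu(z).\tag{1}$$
We write $t_+=\max\{t,0\}$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

### 2.1 Direct Preference Optimization

Data point $i\in[N]$ is a prompt with two responses. Let $\phi_i\in\mathbb R^d$ be the difference of their feature vectors, and let $b_i$ be their log odds under the reference policy. Under a log-linear policy $\theta$, the first response is preferred with probability $\mu(z_i(\theta))$, where
$$z_i(\theta)=\beta(\phi_i^\top\theta-b_i)$$
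is the *logit*. Any $(\phi_i,b_i)$ can arise in this way. We write $a_i=\beta\phi_i$. Given labels $s_t\in\{0,1\}$ on data points $I_t$, DPO minimizes the convex loss
$$\mathcal L(\theta)=-\sum_t\big[s_t\log\mu(z_{I_t}(\theta))+(1-s_t)\log\mu(-z_{I_t}(\theta))\big]$$
over $\theta\in\Theta$. The *maximum logit error* of $\theta$ is $\|\theta-\theta_*\|_{\mathcal D}$, where $\theta_*$ is the optimal policy and $\|u\|_{\mathcal D}=\max_i|a_i^\top u|$.

### 2.2 Optimal Designs

A *design* is a distribution $\lambda$ on $[N]$. Its information matrix and maximum logit variance are
$$H(\lambda,\theta)=\sum_i\lambda_i\dot\mu(z_i(\theta))a_ia_i^\top,\qquad g(\lambda,\theta)=\max_i a_i^\top H(\lambda,\theta)^{-1}a_i=\sup_{u\ne0}\frac{\|u\|_{\mathcal D}^2}{u^\top H(\lambda,\theta)u}.$$
The variance is infinite when $H$ is singular. The *locally optimal design* $\lambda_*(\theta)$ minimizes $g(\cdot,\theta)$, and we denote the minimum by $g_*(\theta)\ge4$. By (1),
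$$\|\theta-\theta'\|_{\mathcal D}\le1\quad\Longrightarrow\quad g(\lambda,\theta')\le e\,g(\lambda,\theta)\ \text{ for all }\lambda.\tag{2}$$

We use two standard facts.

- For finitely many vectors $v_i$ that span $\mathbb R^d$, the design that maximizes the determinant of $A=\sum_i\lambda_iv_iv_i^\top$ satisfies $v_i^\top A^{-1}v_i\le d$ for all $i$ (Kiefer and Wolfowitz, 1960). This is the *D-optimal design*.
- Every finite set of vectors contains a *barycentric spanner*. This is a basis of its span in which each vector of the set has coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008).

## 3. Setting

**Assumption 1 (Boundedness).** The set $\Theta$ is the Euclidean unit ball and $\beta\ge2$. The vectors $\phi_i$ span $\mathbb R^d$, and $\|\phi_i\|_2\le1$ and $|b_i|\le1$ for all $i$.

**Assumption 2 (Feedback).** For some $\theta_*\in\Theta$, each query of data point $i$ returns a fresh label from $\mathrm{Ber}(\mu(z_i(\theta_*)))$.

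A data point can be queried repeatedly. This is the case in which the diversity constant of Kveton et al. (2025) equals one. The reference policy is *log-linear* if $b_i=\phi_i^\top\theta_0$ for a known $\theta_0\in\Theta$, as in their CIFAR experiments. When no such relation is assumed, as in their language model experiments, we call it *general* and set $\theta_0=0$.

**Online feedback.** An online algorithm knows all $(\phi_i,b_i)$ and $\beta$. It makes $n$ queries, each of which may depend on earlier labels, and outputs any $\hat\theta$. It is *$\varepsilon$-accurate at $\theta_*$* if $\|\hat\theta-\theta_*\|_{\mathcal D}\le\varepsilon$ with probability at least $0.9$.

**Informed planning.** An informed planner samples from $\lambda_*(\theta_*)$ and runs DPO on the resulting labels. This idealizes ADPO⁺, which targets the D-optimal design $\lambda_D$ at $\theta_*$. Indeed, the Kiefer–Wolfowitz theorem gives $H(\lambda,\theta_*)\preceq dH(\lambda_D,\theta_*)$ for all $\lambda$, so $g(\lambda_D,\theta_*)\le d\,g_*(\theta_*)$. The next lemma, which is standard, identifies $g_*(\theta_*)/\varepsilon^2$ as the benchmark.

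**Lemma 1.** Let $\theta_*\in\Theta$.

(a) Let $\varepsilon\in(0,1]$, and let $\hat\theta$ minimize the DPO loss on $T$ queries drawn independently from $\lambda$. Then
$$\mathbb P\big(\|\hat\theta-\theta_*\|_{\mathcal D}\ge\varepsilon\big)\le\frac{120\,d\,g(\lambda,\theta_*)}{T\varepsilon^2}.$$

(b) Let $\varepsilon\in(0,1/3]$, and suppose that $\Theta$ contains $\{\theta:\|\theta-\theta_*\|_{\mathcal D}\le3\varepsilon\}$. Any algorithm that is $\varepsilon$-accurate on this set has $n\ge g_*(\theta_*)/(13\varepsilon^2)$.

**Objective.** Let $\Theta_g=\{\theta\in\Theta:g_*(\theta)\le g\}$. These are the policies for which an informed planner needs $O(g/\varepsilon^2)$ labels. Let $n_*(\beta,g,\varepsilon)$ be the smallest $n$ such that every dataset in dimension $d$, of any size, has an online algorithm with $n$ queries that is $\varepsilon$-accurate on $\Theta_g$. We determine $n_*$ for each kind of reference policy. The answer involves
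$$\Gamma(g)=\begin{cases}\min\{g,\beta\}^{(d-3)_+/2}&\text{for a general reference policy},\\[2pt] \min\{\sqrt g,\beta\}^{(d-4)_+/2}&\text{for a log-linear reference policy}.\end{cases}$$

## 4. Algorithms

The locally optimal design at an estimate $\bar\theta$ refines that estimate well when it is nearly correct. It may fail to expose a wrong estimate, because the revealing comparisons can look settled under $\bar\theta$. We construct a design that distinguishes $\bar\theta$ from every distant policy in $\Theta_g$ at once.

### 4.1 Probing Design

Let $A$ be the matrix of the D-optimal design for the vectors $a_i$, and let $|u|^2=d\,u^\top Au$. In this subsection and in Appendix A.3, we use coordinates in which $|\cdot|$ is the standard Euclidean norm. Then
$$\|u\|_{\mathcal D}\le|u|\le\sqrt d\,\|u\|_{\mathcal D},\qquad|a_i|\le1,\qquad|\theta-\theta_0|\le2\sqrt d\,\beta\ \text{ for }\theta\in\Theta.\tag{3}$$

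Fix $\bar\theta\in\Theta$ and $g\ge4$, and let $L=\lceil\log g\rceil$. Swap responses where necessary, so that $z_i(\bar\theta)\le0$ for all $i$.

We first find the directions in which comparisons that are uncertain under $\bar\theta$ carry little information. Let $v_i=\sqrt{\dot\mu(z_i(\bar\theta))}\,a_i$. Let $\mathcal B$ index a barycentric spanner of $\{v_i:\dot\mu(z_i(\bar\theta))\ge e^{-5}/g\}$, and set
$$M=g\sum_{i\in\mathcal B}v_iv_i^\top,\qquad\tau=e^{-5}/d^2.$$
Let $V$ be the span of the eigenvectors of $M$ with eigenvalues below $\tau$, and let $\Pi$ be the orthogonal projection onto $V$. Let $o$ be the point of $\bar\theta+V$ nearest to $\theta_0$.

For each level $k\in\{0,\dots,L\}$, define the polyhedron
$$P_k=\{\omega\in\bar\theta+V:\ z_i(\omega)\le-k-2\ \text{ for all $i$ with }z_i(\bar\theta)\le-k-4\}.$$
It contains $\bar\theta$. Its points are the policies under which the settled comparisons remain settled.

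> **Algorithm 1.** Probe$(\bar\theta,g)$
> 1. With probability $1/2$, return a uniform index from $\mathcal B$.
> 2. Otherwise, draw $k$ uniformly from $\{0,\dots,L\}$, and $R$ uniformly from the powers of two in $[1,4\sqrt d\beta]$.
> 3. Draw $\omega$ uniformly from the ball in $\bar\theta+V$ with center $o$ and radius $5R$.
> 4. Let $\omega'$ be the point of $P_k$ nearest to $\omega$.
> 5. Write $\omega-\omega'$ as a positive combination of at most $d$ vectors $\Pi a_i$ whose constraints are tight at $\omega'$.
> 6. Return one of these indices uniformly.

The representation in line 5 exists by the optimality conditions for projection and Carathéodory's theorem for cones. Ties are broken by a fixed rule. If the set in line 1 or line 6 is empty, the algorithm returns index $1$.

### 4.2 Active DPO with Probing

ProbeDPO spends half of its budget on finding a pilot policy, and the other half on the design that is optimal at the pilot. Let $n=2T$, and consider the condition
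$$n\ge C_0\,g\,\Gamma(g)\log^{d+5}(\beta n),\tag{4}$$
where $C_0$ is a sufficiently large constant that depends only on $d$. Let $\mathcal L_t$ be the DPO loss on the first $t$ labels.

> **Algorithm 2.** ProbeDPO
> 1. Let $g\ge4$ be the largest number that satisfies (4), or $g=4$ if there is none.
> 2. For $t=1,\dots,T$:
>    - Let $\bar\theta_t$ be the mean of the density $p_{t-1}\propto\exp(-\mathcal L_{t-1}/2)$ on $\Theta$.
>    - Query $I_t\sim\mathrm{Probe}(\bar\theta_t,g)$.
> 3. Choose the pilot $\tilde\theta$ uniformly from $\bar\theta_1,\dots,\bar\theta_T$.
> 4. Query $T$ independent samples from $\lambda_*(\tilde\theta)$.
> 5. Output the DPO policy $\hat\theta_n$ fitted to the labels from line 4.

The algorithm does not need to know $g_*(\theta_*)$. Each probing round computes the mean of a log-concave density, a spanner, and a projection. We count labels and treat these computations as exact.

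## 5. Analysis

### 5.1 Main Result

**Theorem 2.** For every $d\ge1$, there are constants $c,C>0$ with the following property. If $C\le g\le e^{\beta/(8d)}$ and $\varepsilon\in(0,1/3]$, then for either kind of reference policy,
$$c\Big(g\,\Gamma(g)+\frac g{\varepsilon^2}\Big)\le n_*(\beta,g,\varepsilon)\le C\Big(g\,\Gamma(g)\log^{d+5}(\beta g)+\frac g{\varepsilon^2}\Big).$$

The upper bound follows from a guarantee for each individual policy. It needs no restriction on the size of $g_*(\theta_*)$.

**Theorem 3.** Take any dataset and any $\theta_*\in\Theta$. If (4) holds with $g=g_*(\theta_*)$, then with probability at least $0.9$, ProbeDPO satisfies
$$\|\hat\theta_n-\theta_*\|_{\mathcal D}\le200\sqrt{d\,g_*(\theta_*)/n}.$$

The proof measures progress by the squared Hellinger distance between labels,
$$h_i(\theta,\theta')=1-\sqrt{\mu(z_i(\theta))\mu(z_i(\theta'))}-\sqrt{\mu(-z_i(\theta))\mu(-z_i(\theta'))}.$$
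A potential argument shows that $\mathbb E\sum_th_{I_t}(\bar\theta_t,\theta_*)=O(d\log(\beta n))$. The main step is to show that every round with an inaccurate $\bar\theta_t$ contributes to this sum.

**Theorem 4.** Let $\lambda$ be the distribution of Probe$(\bar\theta,g)$. For every $\theta\in\Theta_g$ with $\|\theta-\bar\theta\|_{\mathcal D}\ge1$,
$$\sum_i\lambda_i\,h_i(\bar\theta,\theta)\ge\frac{c}{g\,\Gamma(g)\,L^{d+3}\log\beta}.$$

For the lower bound, we place many policies on a paraboloid. Each is easy to estimate once it is located, but almost all labels are uninformative until then.

**Theorem 5.** Let $C\le g\le e^{\beta/(8d)}$. Let $d\ge4$ for a general reference policy, and $d\ge5$ for a log-linear one. There is a dataset on which any algorithm that is $1/3$-accurate on $\Theta_g$ needs $n\ge c\,g\,\Gamma(g)$.

### 5.2 Discussion

**The exponent.** Suppose that the informative comparisons at $\theta_*$ have feature directions in a cone of angle $w$, and that their labels have variance $\sigma^2$. Measuring the directions across the cone takes $g\approx1/(\sigma^2w^2)$ labels. Detecting that these comparisons are uncertain takes only $1/\sigma^2\approx gw^2$ labels. There are about $w^{-(d-1)}$ cones to try, so the search costs $gw^{3-d}$. Narrow cones make it more expensive exactly when $d>3$. The angle is at least of order $g^{-1/2}$, since $\sigma^2\le1$, and cones closer than $\beta^{-1/2}$ can be tested together. This gives $\Gamma$ for a general reference policy.

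**The reference policy.** With a log-linear reference, the logits are homogeneous in $\theta-\theta_0$. One dimension must then be spent to imitate arbitrary biases. In addition, all logits of a policy in $\Theta_g$ are $O(\sqrt g)$. These two effects give the second formula for $\Gamma$.

**Comparison with earlier bounds.** Let $\nu=\min_i\dot\mu(z_i(\theta_*))$. The bound of Kveton et al. (2025), and the general warm-up bounds of Jun et al. (2021) and Mason et al. (2022), grow with $1/\nu$ or its worst case over $\Theta$. One nearly deterministic comparison can make $1/\nu=e^{\Omega(\beta)}$ while $g_*(\theta_*)$ stays constant. Condition (4) is then polylogarithmic in $\beta$. The earlier bounds can be smaller when $d$ is large or $1/\nu$ is close to $g_*(\theta_*)$.

## 6. Example

The probing step cannot be replaced by greedy plug-in selection. For $d=1$, ADPO queries a maximizer of $\phi_i^2\dot\mu(z_i(\hat\theta_{t-1}))$, where $\hat\theta_{t-1}$ is the current DPO estimate. We start it at $\hat\theta_0=0$. Consider
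$$(\phi_1,b_1)=(\tfrac14,-\tfrac18),\quad(\phi_2,b_2)=(\tfrac14,\tfrac18),\quad(\phi_3,b_3)=(1,\tfrac14),\qquad\theta_*=\tfrac14.$$
The third comparison has logit zero, so $g_*(\theta_*)=4$.

**Proposition 6.** Let $\beta\ge100$ and $n\le e^{\beta/100}$. With probability at least $0.99$, ADPO never queries the third comparison and its maximum logit error is at least $\beta/5$.

On this dataset, ProbeDPO has error $O(1/\sqrt n)$ after polylogarithmically many labels. The proposition concerns Algorithm 1 of Kveton et al. (2025), without the confidence adjustment used in their experiments. It is consistent with their theorem, whose constants are exponential in $\beta$.

## 7. Conclusions

We determined the worst-case value of knowing the optimal policy when selecting comparisons for DPO. It is an additive number of labels that does not grow as the target error shrinks. Its polynomial order depends on the dimension and on whether the reference policy is log-linear.

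The result is for fixed $d$. Our constants and logarithmic factors grow at least exponentially with $d$, so we do not claim that ProbeDPO is practical at the dimensions of language models. We also assume a correct feedback model and allow repeated queries. The exact logarithmic factors remain open.

## A. Proofs and Supporting Lemmas

### A.1 Supporting Lemmas

**Lemma 7.** The distance $h_i(\theta,\theta')$ increases as $z_i(\theta)$ moves away from $z_i(\theta')$ on either side. If an interval of length $\ell\le1$ lies between the two logits and contains $z$, then $h_i(\theta,\theta')\ge\dot\mu(z)\ell^2/33$.

*Proof.* Let $\alpha=\arcsin\sqrt\mu$, which takes values in $(0,\pi/2)$ and has derivative $\sqrt{\dot\mu}/2$. Then $h_i=1-\cos\Delta$, where $\Delta=|\alpha(z_i(\theta))-\alpha(z_i(\theta'))|$. This proves monotonicity. By (1), $\Delta\ge\ell\sqrt{\dot\mu(z)/e}/2$. Finally, $1-\cos\Delta\ge\Delta^2/3$ on $[0,\pi/2]$, and $12e<33$. ∎

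**Lemma 8.** Let $\theta\in\Theta_g$ and $u\ne0$. There is an index $i$, called a *witness for $u$*, such that
$$\dot\mu(z_i(\theta))(a_i^\top u)^2\ge\|u\|_{\mathcal D}^2/g.$$
Every witness satisfies $\dot\mu(z_i(\theta))\ge1/g$ and $|z_i(\theta)|\le\log g$.

*Proof.* The average of the left side under $\lambda_*(\theta)$ is $u^\top H(\lambda_*(\theta),\theta)u\ge\|u\|_{\mathcal D}^2/g$. The other claims follow from $|a_i^\top u|\le\|u\|_{\mathcal D}$ and (1). ∎

### A.2 Proof of Lemma 1

**(a)** Write $H=H(\lambda,\theta_*)$ and $G=g(\lambda,\theta_*)$, and assume $G<\infty$. The matrices
$$X_t=\dot\mu(z_{I_t}(\theta_*))H^{-1/2}a_{I_t}a_{I_t}^\top H^{-1/2}$$
are independent and have mean $I_d$. They have rank at most one and trace at most $G/4$, so $\mathbb E\|X_t\|_F^2\le dG/4$. By Chebyshev's inequality, $\nabla^2\mathcal L(\theta_*)\succeq TH/2$ except with probability $dG/T$.

Suppose that this holds and that $\|\hat\theta-\theta_*\|_{\mathcal D}\ge\varepsilon$. By convexity, some $u$ with $\|u\|_{\mathcal D}=\varepsilon$ has $\mathcal L(\theta_*+u)\le\mathcal L(\theta_*)$. Taylor's theorem and (1) give
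$$0\ge-\|\nabla\mathcal L(\theta_*)\|_{H^{-1}}\|u\|_H+\frac T{4e}\|u\|_H^2.$$
Since $\|u\|_H^2\ge\varepsilon^2/G$, we get $\|\nabla\mathcal L(\theta_*)\|_{H^{-1}}^2\ge T^2\varepsilon^2/(16e^2G)$. The left side has mean $Td$. By Markov's inequality, this event has probability at most $16e^2dG/(T\varepsilon^2)$. The claim follows from $16e^2+1<120$.

**(b)** Let $n\lambda_i$ be the expected number of queries of $i$ under $\theta_*$. Since $g(\lambda,\theta_*)\ge g_*(\theta_*)$, there is a $u$ with $\|u\|_{\mathcal D}=3\varepsilon$ and $u^\top H(\lambda,\theta_*)u\le9\varepsilon^2/g_*(\theta_*)$.

For $|t|\le1$, (1) bounds the KL divergence from $\mathrm{Ber}(\mu(z))$ to $\mathrm{Ber}(\mu(z+t))$ by $e\dot\mu(z)t^2/2$. By the chain rule, the divergence between the runs under $\theta_*$ and $\theta_*+u$ is at most $13n\varepsilon^2/g_*(\theta_*)$. The event $\|\hat\theta-\theta_*\|_{\mathcal D}\le\varepsilon$ has probability at least $0.9$ in the first run and at most $0.1$ in the second. By Pinsker's inequality, the divergence exceeds $1$. ∎

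### A.3 Proof of Theorem 4

Let $\theta'$ be the point of $\bar\theta+V$ nearest to $\theta$. All witnesses below are taken at $\theta$.

**Step 1: Policies far from $\bar\theta+V$.** Suppose that $|\theta-\theta'|\ge1/2$, and let $u=\theta-\bar\theta$. Then $u^\top Mu\ge\tau/4$, so some $i\in\mathcal B$ has
$$\dot\mu(z_i(\bar\theta))(a_i^\top u)^2\ge\tau/(4dg).$$
This index also has $\dot\mu(z_i(\bar\theta))\ge e^{-5}/g$. By Lemma 7,
$$h_i(\bar\theta,\theta)\ge\dot\mu(z_i(\bar\theta))\min\{1,(a_i^\top u)^2\}/33\ge c/g.$$
Since $\lambda_i\ge1/(2d)$, the theorem holds in this case.

From now on, $|\theta-\theta'|<1/2$. By (3), the logits under $\theta$ and $\theta'$ differ by less than $1/2$. Also $m=\dim V\ge1$, because $|\theta-\bar\theta|\ge1$.

**Step 2: Witnesses for directions in $V$ look settled under $\bar\theta$.** Let
$$\mathcal W=\{i:\ \dot\mu(z_i(\theta))\ge1/g,\ \ |z_i(\bar\theta)|\ge|z_i(\theta)|+5\}.$$
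We claim that every witness $i$ for a nonzero $u\in V$ belongs to $\mathcal W$. Otherwise, (1) gives $\dot\mu(z_i(\bar\theta))\ge e^{-5}\dot\mu(z_i(\theta))\ge e^{-5}/g$. Then $v_i$ belongs to the set for which $\mathcal B$ is a spanner, and
$$\frac{e^{-5}|u|^2}{d}\le g(v_i^\top u)^2\le d\,u^\top Mu<d\tau|u|^2=\frac{e^{-5}|u|^2}{d}.$$
The first inequality uses Lemma 8 and (3). The second uses the spanner property and Cauchy–Schwarz. This contradiction proves the claim.

Let $i_0$ minimize $|z_i(\theta)|$ over $\mathcal W$, and set
$$k=\lceil|z_{i_0}(\theta)|\rceil\in\{0,\dots,L\},\qquad w=\sqrt{e^k/g}\in[g^{-1/2},\sqrt e].$$
Every $i\in\mathcal W$ satisfies $k-1\le|z_i(\theta)|\le L$ and $z_i(\bar\theta)\le-k-4$. In particular, it defines a constraint of $P_k$.

By the claim, the vectors $\sqrt{\dot\mu(z_i(\theta))}\,\Pi a_i$ with $i\in\mathcal W$ span $V$. Let $i_1,\dots,i_m$ index a barycentric spanner of them. For a unit vector $u\in V$, expanding the vector of its witness in this spanner gives
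$$\frac1{\sqrt{dg}}\le\sum_{r=1}^m\sqrt{\dot\mu(z_{i_r}(\theta))}\,|a_{i_r}^\top u|\le d\,e^{(1-k)/2}\max_{1\le r\le m}|a_{i_r}^\top u|.$$
Therefore,
$$\max_{1\le r\le m}|a_{i_r}^\top u|\ge cw\quad\text{for every unit }u\in V.\tag{5}$$

**Step 3: A set of successful draws.** Let $R$ be the smallest power of two that is at least $\max\{1,|\theta-\theta_0|\}$. By (3), Algorithm 1 can draw this value. It reaches line 2 and draws our pair $(k,R)$ with probability at least $c/(L\log\beta)$. Condition on this event.

Let $\rho=\max_{0\le r\le m}|\Pi a_{i_r}|\in(0,1]$. Let $K$ be the set of points
$$\omega=\theta'+\frac R\rho\sum_{r=0}^mt_r\Pi a_{i_r}+\xi,$$
where $t_0\in[1,2]$, $t_1,\dots,t_m\in[0,1/(dL)]$, and $\xi\in V$ with $|\xi|\le\sqrt R$. Projections do not increase distances, so $|\theta'-o|\le R$. Hence $|\omega-o|\le R+3R+R$, and $K$ lies in the sampled ball.

Take $\omega\in K$, and let $\omega'$ be its projection onto $P_k$. Put $\Delta=\theta'-\omega'\in V$. We have $z_{i_r}(\omega')\le-k-2$ for all $r$. We also have $z_{i_0}(\theta')\ge-k-\frac12$ and $z_{i_r}(\theta')\ge-L-\frac12$. Thus $a_{i_0}^\top\Delta\ge3/2$ and $a_{i_r}^\top\Delta\ge-L$, which gives
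$$\sum_{r=0}^mt_r\,a_{i_r}^\top\Delta\ge\frac32-\frac md\ge\frac12.$$
It follows that
$$(\omega-\omega')^\top\Delta=|\Delta|^2+\xi^\top\Delta+\frac R\rho\sum_{r=0}^mt_r\,a_{i_r}^\top\Delta\ge-\frac{|\xi|^2}4+\frac R2>0.$$

So at least one index $i$ in line 5 has $a_i^\top\Delta>0$. Its constraint is tight at $\omega'$, so $z_i(\theta')>-k-2$ and hence $z_i(\theta)>-k-3$. On the other hand, $z_i(\bar\theta)\le-k-4$. Lemma 7, applied to $[-k-4,-k-3]$, yields
$$h_i(\bar\theta,\theta)\ge ce^{-k}=\frac c{gw^2}.\tag{6}$$
Line 6 returns this index with probability at least $1/d$.

**Step 4: The volume of $K$.** Let $W=\max\{w,R^{-1/2}\}$. The set $K$ is convex and centrally symmetric. By (5), $\rho\le1$, and the presence of $\xi$, its half-width in every direction of $V$ is at least $cRW/L$. So it contains a concentric $m$-dimensional ball of that radius.

By the choice of $\rho$, it also contains a concentric segment of length $R/(dL)$. The convex hull of the ball and the segment has volume at least $c(R/L)(RW/L)^{m-1}$. Hence $\mathbb P(\omega\in K)\ge cL^{-m}W^{m-1}$. Together with (6),
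$$\sum_i\lambda_ih_i(\bar\theta,\theta)\ge\frac{c}{gL^{d+1}\log\beta}\cdot\frac{W^{m-1}}{w^2}.\tag{7}$$

**Step 5: The exponents.** Since $w\le W$ and $\min\{g,R\}^{-1/2}\le W\le\sqrt e$,
$$W^{m-1}/w^2\ge W^{m-3}\ge c\min\{g,R\}^{-(m-3)_+/2}.\tag{8}$$
As $m\le d$ and $R\le C\beta$, this proves the theorem for a general reference policy.

Now let the reference policy be log-linear. If $R=1$, then (8) suffices. Otherwise, $u=\theta-\theta_0$ has $|u|>R/2$. Since $z_i(\theta)=a_i^\top u$, a witness $i$ for $u$ satisfies
$$e^{-|z_i(\theta)|}z_i(\theta)^2\ge R^2/(4dg).\tag{9}$$
The left side is at most $1$, so $R\le C\min\{\sqrt g,\beta\}$.

If $m\le d-1$, then (8) is at least $cR^{-(d-4)_+/2}\ge c/\Gamma(g)$.

If $m=d$, then $u\in V$, so the witness belongs to $\mathcal W$. The left side of (9) is then at most $e^{1-k}L^2$, which gives $w^2\le CL^2/R^2$. Therefore,
$$\frac{W^{d-1}}{w^2}\ge\frac{cR^{-(d-5)/2}}{L^2}\ge\frac c{L^2\,\Gamma(g)}.$$
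In both cases, (7) gives the claim. ∎

### A.4 Proof of Theorem 3

The function $g\,\Gamma(g)$ is increasing. So the value $g$ in line 1 of Algorithm 2 satisfies $g_*(\theta_*)\le g\le n$, and $\theta_*\in\Theta_g$. Define
$$Z_t=\int_\Theta\exp\Big(-\tfrac12\big(\mathcal L_t(\theta)-\mathcal L_t(\theta_*)\big)\Big)p_0(\theta)\,d\theta,$$
where $p_0$ is uniform on $\Theta$. Given the past and $I_t$, averaging over the next label gives
$$\mathbb E[Z_t/Z_{t-1}\mid\text{past},I_t]=1-\int h_{I_t}(\theta,\theta_*)\,p_{t-1}(\theta)\,d\theta.$$
Since $\log x\le x-1$ and $Z_0=1$,
$$\mathbb E\sum_{t=1}^T\int h_{I_t}(\theta,\theta_*)\,p_{t-1}(\theta)\,d\theta\le-\mathbb E\log Z_T.$$

The set $\theta_*+(\Theta-\theta_*)/(\beta n)$ lies in $\Theta$ and has $p_0$-mass $(\beta n)^{-d}$. On it, all logits are within $2/n$ of those under $\theta_*$. Each loss term is $1$-Lipschitz in its logit, so $\mathcal L_T(\theta)-\mathcal L_T(\theta_*)\le1$ there. Hence $-\log Z_T\le1+d\log(\beta n)$.

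The density $p_{t-1}$ is log-concave. Under such a density, every closed halfspace that contains the mean has probability at least $1/e$ (Grünbaum, 1960; Lovász and Vempala, 2007). So for each $i$, with $p_{t-1}$-probability at least $1/e$, the logit $z_i(\bar\theta_t)$ lies between $z_i(\theta_*)$ and $z_i(\theta)$. By the monotonicity in Lemma 7,
$$\mathbb E\sum_{t=1}^Th_{I_t}(\bar\theta_t,\theta_*)\le e\big(1+d\log(\beta n)\big).$$

Apply Theorem 4 in each round with $\|\bar\theta_t-\theta_*\|_{\mathcal D}\ge1$. The pilot is uniform over the rounds, so
$$\mathbb P\big(\|\tilde\theta-\theta_*\|_{\mathcal D}\ge1\big)\le\frac{Cg\,\Gamma(g)\log^{d+5}(\beta n)}{T}\le\frac1{20}$$
when $C_0$ is large.

On the complementary event, two applications of (2) give
$$g(\lambda_*(\tilde\theta),\theta_*)\le e\,g_*(\tilde\theta)\le e^2g_*(\theta_*).$$
Condition on the first phase, and apply Lemma 1(a) with $\varepsilon=200\sqrt{d\,g_*(\theta_*)/n}$. This is at most $1$ when $C_0$ is large. The conditional failure probability is at most $240e^2/200^2<1/20$. ∎

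### A.5 Proof of Theorem 5

We use the original coordinates. Let $c_1>0$ be a small constant that depends only on $d$, and set
$$(m,q)=\begin{cases}\big(d-1,\ \lfloor c_1\min\{g,\beta\}^{1/2}\rfloor\big)&\text{for a general reference policy},\\[2pt]\big(d-2,\ \lfloor c_1\min\{\sqrt g,\beta\}^{1/2}\rfloor\big)&\text{for a log-linear reference policy}.\end{cases}$$
Since $g\ge C$ and $\beta\ge8d\log g$, we may assume $q\ge2$. We fix a real number $k\in[0,\log g]$ below.

**Construction.** For $i,j\in[q]^m$, define vectors in $\mathbb R^{m+1}$ and biases by
$$\phi_i=\frac{(i/q,\ 1)}{2\sqrt d},\qquad\theta_j=\frac{2\sqrt d}{\beta}\big(2qj,\ -\|j\|_2^2\big),\qquad b_i=\frac{k+\|i\|_2^2}\beta.$$
For small $c_1$, we have $\|\phi_i\|_2\le1/2$, $\|\theta_j\|_2\le1/2$, and $0\le b_i\le1/4$. The logits are
$$z_i(\theta_j)=-k-\|i-j\|_2^2.\tag{10}$$
This is the dataset for a general reference policy.

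For a log-linear reference policy, replace $\phi_i$ by $(\phi_i,-2b_i)$ and $\theta_j$ by $(\theta_j,1/2)$. Set all biases to zero, so that $\theta_0=0$. This preserves (10). Add one *extra* data point with feature vector $(0,\dots,0,2/\beta)$. Its logit is $1$ under every $\theta_j$. Both datasets satisfy Assumption 1.

**Every $\theta_j$ belongs to $\Theta_g$.** Choose signs $\sigma_r$ such that $j_r=j+\sigma_re_r\in[q]^m$ for $r\in[m]$, and let $j_0=j$. The feature vectors of $j_0,\dots,j_m$, together with the extra one when it is present, form a basis of $\mathbb R^d$. Under the uniform design on this basis, a vector with coefficients $t_r$ has logit variance
$$d\sum_rt_r^2/\dot\mu(\zeta_r),$$
where $\zeta_r$ is the logit of basis point $r$ under $\theta_j$. These logits are $-k$ for $j_0$, $-k-1$ for the other $j_r$, and $1$ for the extra point.

The first $m+1$ coordinates of $\phi_i$ are affine in $i$. So its coefficients are $t_r=\sigma_r(i-j)_r$ for $r\in[m]$, and $t_0=1-\sum_{r=1}^mt_r$. All are at most $dq$ in absolute value. In the log-linear case, evaluating the expansion at $\beta\theta_j$ shows that the extra coefficient is
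$$-\|i-j\|_2^2+\sum_{r=1}^mt_r,$$
which is at most $2dq^2$ in absolute value. The extra point itself has variance $d/\dot\mu(1)$.

Hence, for a constant $C_1\ge1$ that does not depend on $c_1$,
$$g_*(\theta_j)\le\begin{cases}C_1q^2e^k&\text{in the general case},\\ C_1(q^2e^k+q^4)&\text{in the log-linear case}.\end{cases}$$
Set $e^k=g/(2C_1q^2)$. For small $c_1$, we have $k\in[0,\log g]$, and also $C_1q^4\le g/2$ in the log-linear case. Thus $g_*(\theta_j)\le g$.

**The index $j$ is hard to find.** By (10), $\|\theta_j-\theta_{j'}\|_{\mathcal D}\ge1$ for $j\ne j'$. So any output is within $1/3$ of at most one $\theta_j$.

Condition on the internal randomness of the algorithm and on the sequence of labels of the extra point. Their distribution does not depend on $j$. Consider the run in which every query in $[q]^m$ is answered by $0$. Let $i_1,i_2,\dots$ be those queries, of which there are at most $n$.

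Under $\theta_j$, the actual run differs from this one with probability at most
$$\sum_t\mu(z_{i_t}(\theta_j))\le\sum_te^{-k-\|i_t-j\|_2^2}.$$
Since $\sum_{l\in\mathbb Z}e^{-l^2}<2$, the success probability averaged over $j$ is at most
$$q^{-m}+ne^{-k}(2/q)^m.$$
The same bound holds after removing the conditioning. It must be at least $0.9$, so
$$n\ge0.4\,e^k(q/2)^m\ge c\,g\,q^{m-2}\ge c\,g\,\Gamma(g).\qquad∎$$

### A.6 Proof of Theorem 2

**Upper bound.** Let $n$ be even and at least $C\big(g\Gamma(g)\log^{d+5}(\beta g)+g/\varepsilon^2\big)$. For large $C$, condition (4) holds for $g$, and hence for $g_*(\theta_*)$ whenever $\theta_*\in\Theta_g$. Theorem 3 then gives error at most $\varepsilon$.

**Lower bound.** Take $\phi_i=e_i$ and $b_i=0$ for $i\in[d]$. This dataset is allowed for both kinds of reference policy. Choose $k\in[0,\log g]$ with $d/\dot\mu(k)=g/e$, and let $\theta_*=(k/\beta)(1,\dots,1)$. Then $g_*(\theta_*)=g/e$.

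Every policy within logit distance $1$ of $\theta_*$ has Euclidean norm at most $\sqrt d(k+1)/\beta\le1$. By (2), it belongs to $\Theta_g$. Lemma 1(b) gives $n_*\ge cg/\varepsilon^2$. This proves the lower bound in the dimensions where $\Gamma(g)=1$. In the remaining dimensions, we combine it with Theorem 5. ∎

### A.7 Proof of Proposition 6

The logits are
$$z_1(\theta)=\tfrac\beta4(\theta+\tfrac12),\qquad z_2(\theta)=\tfrac\beta4(\theta-\tfrac12),\qquad z_3(\theta)=\beta(\theta-\tfrac14).$$
With probability at least $1-ne^{-\beta/16}\ge0.99$, every query of point $1$ returns $1$ and every query of point $2$ returns $0$. We work on this event.

Let $S=[-1/20,1/20]\cup\{-1,1\}$. For $\theta\in S$, we have $\min\{|z_1|,|z_2|\}\le\beta/8$ and $|z_3|\ge\beta/5$. By (1), one of the first two points has score at least $e^{-\beta/8}/64$. This exceeds $e^{-\beta/5}$, which bounds the score of point $3$. So ADPO does not query point $3$ while its estimate is in $S$.

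It remains to show that the estimate stays in $S$. It starts at $0$. If only one of the first two points has been queried, then the estimate is $1$ or $-1$. If they have been queried $n_1,n_2\ge1$ times, then the derivative of the loss has the sign of
$$n_2\mu(z_2)-n_1\mu(-z_1).$$
At $\theta=1/20$, we have $\mu(z_2)/\mu(-z_1)\ge e^{\beta/40}/2>n$, so the derivative is positive. By symmetry, it is negative at $-1/20$. Thus the minimizer lies in $S$.

By induction, $\hat\theta_n\in S$. The logit error on point $3$ is therefore at least $\beta/5$. ∎

## B. Related Work

### B.1 Active Learning for Preferential Feedback

Kveton et al. (2025) introduced the DPO setting, the maximum logit error objective, and the pair of algorithms that prompted our question. They also treat selection without repetition, which we do not. They do not separate online from informed planning in theory.

Das et al. (2024) select comparisons with a re-estimated Hessian. Mukherjee et al. (2024) use designs that do not depend on the parameter. They observe empirically that a plug-in design can be much worse than the design at the true parameter. Theorem 2 shows how much of such a gap is unavoidable for the maximum logit error.

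Zhao and Jun (2026) and Han et al. (2026) give more recent design methods for preference data. We are not aware of a result in this literature that determines $n_*$.

### B.2 Logistic Bandits and Active Logistic Regression

The closest work is Mason et al. (2022), which builds on the confidence bounds of Jun et al. (2021). Their model corresponds to a log-linear reference policy. They define $g_*(\theta_*)$ and seek a warm-up that estimates all logits to a constant accuracy. Their adaptive procedure replaces the exponential cost by a polylogarithmic function of it on some instances. They also require a certificate of accuracy, whereas we fix the budget. Theorem 3 applies to every dataset. Theorem 5 shows that, for $d\ge5$, no warm-up can always match $g_*(\theta_*)$ up to logarithms.

Abeille et al. (2021) obtain locally optimal regret bounds for logistic bandits. Zhou et al. (2025) use multiplicative weights to compete polynomially with the best active algorithm for logistic regression. Their benchmark is another learner, while ours is a planner who knows the parameter.

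### B.3 Optimal Design and Convex Geometry

Locally optimal designs are due to Chernoff (1953). Choosing an experiment to test the current estimate against its alternatives goes back to Chernoff (1959). The tempered posterior argument in Appendix A.4 is standard (Zhang, 2006), and its combination with a per-round Hellinger bound follows the pattern of Foster et al. (2021). Lemma 1(a) uses self-concordance as in Bach (2010).

Projecting outside points onto a convex body is the device that Dudley (1974) and Bronshtein and Ivanov (1975) use to approximate it by a polytope. Lower bounds that hide one alternative among many in convex position appear in Dasgupta (2004), Dong et al. (2019), and Jun et al. (2021).

The new step here links these ideas to local identifiability. A small $g_*(\theta)$ forces either a large set of successful projections or a comparison that is cheap to test. Inequality (7) quantifies this tradeoff, and Theorem 5 shows that the resulting exponents are sharp.
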